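# Mislabeled Samples in Gaussian Multi-Index Models: Gap Closing, Localized Soft Modes, and a Five-Halves Law for the Training Hessian

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian multi-index model; same-sample Hessian; block-Wishart resolvent; label corruption; focal point; pseudogap; eigenvector localization.

**2020 Mathematics Subject Classification:** 60B20, 60G70, 62R07, 82B44.

## Abstract

We determine the bottom of the same-sample Hessian spectrum at the least-squares estimator of a well-specified Gaussian multi-index model. There are $n\asymp d$ noiseless samples and $m$ randomly mislabeled ones, with $1\ll m\ll n$. The link is smooth and may be polynomial. We assume that the clean Hessian has a gap which survives the deletion of a small fraction of the samples. The estimator minimizes the risk in a fixed ball around the teacher; for real phase retrieval with $\lim n/d>2$ it is the global minimizer.

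We prove a limit law for the eigenvalues inside the gap. It is given by nearest-point projection onto the graph of the link, in a metric set by the block-Wishart resolvent. If the corruption has an everywhere positive density, the gap closes for every non-affine link that is Lipschitz, coercive, or a polynomial in one variable. Under a nondegeneracy condition on the focal points of the graph, the number of eigenvalues below $\lambda$ is asymptotic to $c_*m\lambda^{5/2}$ when $(m/n)^{1/10}\le\lambda\to0$ and $m\lambda^{5/2}\to\infty$. The constant is explicit, and the exponent is that of the quartic law for vibrations in glasses. If also $m\le n^{1/5}$, the smallest eigenvalues converge at scale $m^{-2/5}$ to a Poisson process, and each of their eigenvectors localizes on one mislabeled sample.

## 1 Introduction

At a parameter independent of the data, the empirical Hessian of a Gaussian multi-index model is a block-Wishart matrix up to finite rank. For bounded weights, its bulk edges are functions of finitely many overlaps [1, 15]. The parameter of interest, however, is fitted to the data on which the Hessian is computed. Aiad [1] leaves open both this same-sample Hessian and the case of polynomial links. We show that fitting can produce a different kind of edge. A vanishing fraction of wrong labels leaves the limiting overlaps unchanged, yet sends the least eigenvalue to zero.

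Fix $p$, a link $\sigma:\mathbb R^p\to\mathbb R$, and a teacher $\Theta\in\mathbb R^{d\times p}$ with orthonormal columns. The clean covariates $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors, with labels $\sigma(y_i)$, where $y_i=\Theta^\top x_i$. The mislabeled samples are $(\tilde x_j,z_j)$, $j\le m$, with

$$\tilde x_j=\Theta\omega_j+\xi_j,\qquad \xi_j\sim N(0,I_d-\Theta\Theta^\top).$$

The pairs $(\omega_j,z_j)$ have a fixed continuous density $f$ on $\mathbb R^{p+1}$ with all moments finite. All the $x_i$, $\xi_j$ and $(\omega_j,z_j)$ are independent. In the basic example $\omega_j\sim N(0,I_p)$, so that only the labels are corrupted. The risk is

$$R_n(W)=\frac1{2n}\sum_{i\le n}\big(\sigma(W^\top x_i)-\sigma(y_i)\big)^2+\frac1{2n}\sum_{j\le m}\big(\sigma(W^\top\tilde x_j)-z_j\big)^2 .$$

A sample $(x,z)$ contributes $n^{-1}A(W^\top x,z)\otimes xx^\top$ to the Hessian, where

$$A(h,z)=\nabla\sigma(h)\nabla\sigma(h)^\top+(\sigma(h)-z)\nabla^2\sigma(h).$$

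Let $\widehat W$ minimize $R_n$ on a small fixed ball around $\Theta$. We study

$$N_n(\lambda)=\#\{\text{eigenvalues of }\nabla^2R_n(\widehat W)\text{ below }\lambda\}.$$

Except in Corollary 5.4, we take $n/d\to\alpha\in(0,\infty)$, $m\to\infty$ and $\varepsilon:=m/n\to0$.

**Contributions.** All results assume a robust gap for the clean Hessian (Assumption 2.1). First, we reduce the non-convex minimization to $m$ projections onto the graph of $\sigma$, and we identify the limit of $N_n(\lambda)/m$ (Theorems 3.1 and 4.2). Second, a geometric argument shows that for $f>0$ this limit has mass arbitrarily close to zero. It applies to every non-affine link that is Lipschitz, coercive, or a univariate polynomial (Theorem 4.3). Third, under a nondegeneracy condition, we prove

$$N_n(\lambda)\sim c_*\,m\,\lambda^{5/2}\qquad\text{for }\varepsilon^{1/10}\le\lambda\to0,\quad m\lambda^{5/2}\to\infty$$

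(Theorem 5.3). The exponent depends on neither the link, the rank, nor $\alpha$. Finally, under the same condition and for $m\le n^{1/5}$, we obtain the joint law of the smallest eigenvalues and the shape of their eigenvectors (Theorem 6.1). For phase retrieval we verify all hypotheses, and we construct a local minimizer with exponent $2$. The value $5/2$ therefore depends on which minimum is selected.

Earlier Hessian results concern other regimes. Ben Arous, Gheissari, Huang and Jagannath [3] use an independent sample. Montanari and Wang [16] treat the training sample after a bounded number of gradient steps. The works [2, 13, 14, 19] study minimizers by Kac–Rice or comparison methods, and their formulas do not resolve $o(n)$ samples. The trivialization theorem of [14] also requires a convex one-sample problem, whereas our effect occurs where that convexity is lost. Liu, Wang and Wu [12] show that single extreme samples create negative curvature near the teacher in phase retrieval. Weibull edges are known for random matrices with prescribed diagonal weights [9, 10]; see also [4]. In those models the exponent is an input, while here optimization produces it.

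Two ideas come from elsewhere. The one-sample proximal problem is the leave-one-out principle of El Karoui et al. [6]. The mechanism behind the exponent, a bound on the cubic coefficient at a soft global minimum, is due to Il'in, Karpov and Parshin [8] and to Gurarie and Chalker [7]. In the frequency $\sqrt\lambda$ it gives the quartic density of states observed in simulated glasses [11] and derived by the replica method in [5]. We are not aware of an earlier proof of this law for an empirical risk minimizer.

## 2 Clean Hessian and Block-Wishart Resolvent

We write w.h.p. for "with probability tending to one". Put $\Lambda=\log(1/\varepsilon)$. The symbol $\eta$ stands for $\sqrt\varepsilon\,\Lambda^C$, where the constant $C$ may increase from line to line. Standard concentration and net bounds are taken from [18].

Identify $\mathbb R^{d\times p}$ with $\mathbb R^p\otimes\mathbb R^d$. For $b_i=\nabla\sigma(y_i)$ and $J\subset[n]$, set

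$$H_J=\frac1n\sum_{i\notin J}b_ib_i^\top\otimes x_ix_i^\top .$$

Thus $H_\emptyset$ is the clean Hessian at $\Theta$. The following assumption is in force in all later results.

**Assumption 2.1** (Robust clean gap). *The link is $C^\infty$ and $\nabla^2\sigma$ has polynomial growth. There are $\gamma,\beta>0$ such that w.h.p. $H_J\succeq2\gamma I$ for all $|J|\le\beta n$.*

**Proposition 2.2** (Sufficient conditions). *For such a link, the gap condition holds in each of the following cases.*

*(a) $p=1$, $\sigma'\neq0$ almost everywhere, and $\alpha>1$.*

*(b) Neither $a\cdot\nabla\sigma(y)$ nor $(My)\cdot\nabla\sigma(y)$ vanishes identically for nonzero $a\in\mathbb R^p$ or $M\in\mathbb R^{p\times p}$, and $\alpha\ge\alpha_0(\sigma)$. Here $\gamma$ and $\beta$ do not depend on $\alpha$.*

*Proof.* (a) Fix $0<t<1-\alpha^{-1/2}$. A Gaussian $N\times d$ matrix has least singular value at least $\sqrt N-\sqrt d-t\sqrt n$, except with probability $e^{-t^2n/2}$. For small $\beta$, a union bound covers all sets of at least $(1-2\beta)n$ rows. Choose $c$ with $\mathbb P(|b_i|<c)<\beta$, and discard also the rows with $|b_i|<c$.

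(b) Write a unit matrix as $\Delta=\Theta M^\top+\Delta_\perp$ with $\Theta^\top\Delta_\perp=0$. Then

$$\mathbb E(b_i\cdot\Delta^\top x_i)^2=\mathbb E(b_i\cdot My_i)^2+\mathbb E|\Delta_\perp b_i|^2\ge c,$$

and the fourth moment is bounded. By Paley–Zygmund, $\mathbb P(|b_i\cdot\Delta^\top x_i|\ge c')\ge3\beta$ for some $c',\beta>0$. These events form a class of VC dimension $O(pd)$. For large $\alpha$, w.h.p. every unit $\Delta$ therefore has at least $2\beta n$ such samples. $\square$

Define

$$G_J(\lambda)=(H_J-\lambda)^{-1},\qquad S_n(\lambda)=n^{-1}(\mathrm{id}_p\otimes\operatorname{Tr})\,G_\emptyset(\lambda).$$

The next lemma gives the Dyson equation of [1, 15] for positive weights, which may be unbounded.

**Lemma 2.3** (Dyson equation). *In probability, $S_n(\lambda)$ converges locally uniformly on $\mathbb C\setminus[2\gamma,\infty)$ to a deterministic analytic function $S(\lambda)$. For large negative $\lambda$, it is the unique positive definite solution of*

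$$\mathbb E\frac{b_1b_1^\top}{1+b_1^\top S(\lambda)b_1}-\frac1\alpha S(\lambda)^{-1}=\lambda I_p. \tag{2.1}$$

*For real $\lambda<2\gamma$ we have $S(\lambda)\succ0$, and w.h.p. $-\frac{d}{d\lambda}S_n(\lambda)^{-1}\succeq\frac nd I_p$.*

*Proof.* Fix $\lambda<0$ and put $S^{(i)}=n^{-1}(I_p\otimes x_i)^\top G_{\{i\}}(\lambda)(I_p\otimes x_i)$. The resolvent $G_{\{i\}}$ is independent of $x_i$, has norm at most $1/|\lambda|$, and differs from $G_\emptyset$ by rank one. Hence $S^{(i)}-S_n(\lambda)\to0$ in $L^2$. Taking the partial trace of $(H_\emptyset-\lambda)G_\emptyset=I$ and using Sherman–Morrison gives

$$\frac1n\sum_i\frac{b_ib_i^\top S^{(i)}}{1+b_i^\top S^{(i)}b_i}-\lambda S_n(\lambda)=\frac dnI_p .$$

So all limit points solve (2.1). For large $|\lambda|$ this is a contraction fixed-point equation on $\{0\preceq S\preceq(\alpha|\lambda|)^{-1}I_p\}$. Assumption 2.1 and Vitali's theorem extend the convergence.

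The map $d^{-1}(\mathrm{id}_p\otimes\operatorname{Tr})$ is positive and unital, and the image of $H_\emptyset$ converges to $\mathbb Eb_1b_1^\top$. The operator Jensen inequality gives $S_n(\lambda)\succeq cI_p$ and $S_n'(\lambda)\succeq(n/d)S_n(\lambda)^2$. These imply the last assertions. $\square$

We abbreviate

$$S_n=S_n(0),\qquad S=S(0),\qquad B=-\tfrac{d}{d\lambda}S(\lambda)^{-1}\big|_{\lambda=0}\succeq\alpha I_p .$$

Let $\mathcal X\Delta=(\Delta^\top x_i)_{i\le n}$ and $\mathcal Z\Delta=(\Delta^\top\tilde x_j)_{j\le m}$, and let $\mathcal X_I$ retain the indices in $I$. W.h.p. these operators have norm at most $C\sqrt n$. Put $\Sigma_J(\lambda)=n^{-1}\mathcal ZG_J(\lambda)\mathcal Z^*$.

**Lemma 2.4** (Weak coupling, uniformly over deletions). *Fix $C_0\ge0$ and put $k=m\Lambda^{C_0}$. W.h.p., for all $|I|,|J|\le k$ and real $|\lambda|\le3\gamma/2$,*

$$\|\Sigma_J(\lambda)-I_m\otimes S_n(\lambda)\|\le\eta,\qquad \|n^{-1}\mathcal X_IG_J(\lambda)\mathcal Z^*\|\le\eta .$$

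*Proof.* Condition on the clean sample. Replace the $\omega_j$ by independent standard Gaussian vectors. W.h.p. this changes $\mathcal Z$ by $O(\sqrt m)$, and hence both matrices by $O(\sqrt\varepsilon)$.

For a unit $g\in\mathbb R^{m\times p}$, the matrix $\mathcal Z^*g$ now has independent $N(0,g^\top g)$ rows. By Hanson–Wright, $\langle g,\Sigma_Jg\rangle$ deviates from its mean by $t\le1$ with probability at most $2e^{-cnt^2}$. That mean is $\sum_jg_j^\top S_n(\lambda)g_j+O(k/n)$, because $G_J-G_\emptyset$ has bounded norm and rank at most $k$. For a unit $a$, the variable $n^{-1}\langle a,\mathcal X_IG_J\mathcal Z^*g\rangle$ is centered Gaussian with variance $O(1/n)$.

Take a union bound over $I$ and $J$, over $1/4$-nets for $a$ and $g$, and over a grid of mesh $\varepsilon$ for $\lambda$. There are at most $e^{Ck\Lambda}$ choices, so $t=C'\sqrt{k\Lambda/n}$ suffices. $\square$

## 3 One-Sample Closure

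Define

$$\Phi(h;\omega,z)=\tfrac12(\sigma(h)-z)^2+\tfrac12(h-\omega)^\top S^{-1}(h-\omega).$$

This is half the squared distance from $(\omega,z)$ to $(h,\sigma(h))$ in the metric $S^{-1}\oplus1$. Its Hessian in $h$ is $S^{-1}+A(h,z)$. Let $\Phi_n$ be the same function with $S_n$ in place of $S$, and put $\Phi_{n,j}=\Phi_n(\cdot\,;\omega_j,z_j)$.

**Theorem 3.1** (Decoupling of the minimizer). *There is $r>0$ such that w.h.p. every minimizer $\widehat W$ of $R_n$ on $\{\|W-\Theta\|_{\mathrm F}\le r\}$ satisfies $\|\widehat W-\Theta\|_{\mathrm F}^2\le C\varepsilon$. Moreover, with $\hat h_j=\widehat W^\top\tilde x_j$ and $\delta_i=(\widehat W-\Theta)^\top x_i$,*

$$\sum_{j\le m}\big[\Phi_{n,j}(\hat h_j)-\min\Phi_{n,j}\big]\le m\eta,\qquad\sum_{i\le n}(|\delta_i|-\eta)_+^2\le m\eta. \tag{3.1}$$

*Proof.* Put $L(\Delta)=nR_n(\Theta+\Delta)$ and $\ell_i(u)=\frac12(\sigma(y_i+u)-\sigma(y_i))^2\ge0$. For some $\nu$,

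$$\big|\ell_i(u)-\tfrac12(b_i\cdot u)^2\big|\le C(1+|y_i|+|u|)^\nu|u|^3. \tag{3.2}$$

*Step 1: quadratic growth.* For $\|\Delta\|_{\mathrm F}\le r$, let $J$ contain the indices with $|y_i|>K$ or $|\Delta^\top x_i|>\tau$. Choose the constant $K$ large, then $\tau$ small, then $r$ small. W.h.p. $|J|\le\beta n$ for all such $\Delta$. Dropping the terms in $J$ and using (3.2),

$$L(\Delta)\ge\tfrac n2\langle\Delta,H_J\Delta\rangle-C(2+K)^\nu\tau\|\mathcal X\Delta\|^2\ge\tfrac\gamma2n\|\Delta\|_{\mathrm F}^2 .$$

Since $L(0)\le Cm$ w.h.p., the first assertion follows.

*Step 2: upper bound.* Let $\omega_j+u_j$ minimize $\Phi_{n,j}$, so that $|u_j|\le C|\sigma(\omega_j)-z_j|$. Set

$$g_j=S_n^{-1}u_j,\qquad Y=\sum_j\xi_jg_j^\top,\qquad\Delta^*=n^{-1}G_\emptyset(0)Y .$$

Condition on everything except the $\xi_j$. W.h.p. every fixed empirical moment of the $y_i$ and of the $(\omega_j,z_j,g_j)$ is bounded. We then have three estimates.

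- Each $\Delta^{*\top}x_i$ is centered Gaussian with variance $O(\varepsilon)$. The remainders (3.2) therefore have total expectation $O(n\varepsilon^{3/2})$.
- The form $\frac n2\langle\Delta^*,H_\emptyset\Delta^*\rangle=\frac1{2n}\langle Y,G_\emptyset(0)Y\rangle$ has mean $\frac12\sum_ju_j^\top S_n^{-1}u_j+O(\varepsilon)$ and standard deviation $O(m/\sqrt n)$.
- Each $\Delta^{*\top}\tilde x_j-u_j$ is a Gaussian polynomial of degree two, with mean $O(|g_j|/n)$ and variance $O(\varepsilon)$. By hypercontractivity, each of its $L^q$ norms is $O(\sqrt\varepsilon)$.

By polynomial growth, $\mathbb E|L(\Delta^*)-\sum_j\min\Phi_{n,j}|\le Cm\sqrt\varepsilon$. Markov's inequality shows that w.h.p. $\|\Delta^*\|_{\mathrm F}\le r$ and

$$L(\Delta^*)\le\sum_j\min\Phi_{n,j}+m\eta. \tag{3.3}$$

*Step 3: lower bound.* Take any $\Delta$ with $\|\Delta\|_{\mathrm F}^2\le C\varepsilon$, and put $\delta=\mathcal X\Delta$ and $\hat u=\mathcal Z\Delta$. Both have squared norm $O(m)$. Let $\tau=\Lambda^{-\nu-1}$, and let $J$ contain the indices with $|y_i|>\Lambda$ or $|\delta_i|>\tau$. W.h.p. at most $m\varepsilon$ indices have $|y_i|>\Lambda$. Thus $|J|\le m\Lambda^{2\nu+3}$, and Lemma 2.4 applies.

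Write $\Delta=\Delta'+\Delta''$ with $\Delta'=n^{-1}G_J(0)\mathcal Z^*\Sigma_J(0)^{-1}\hat u$. Then $\mathcal Z\Delta''=0$ and $\langle\Delta'',H_J\Delta'\rangle=0$. Therefore

$$\tfrac n2\langle\Delta,H_J\Delta\rangle\ge\tfrac12\sum_j\hat u_j^\top S_n^{-1}\hat u_j+\gamma n\|\Delta''\|_{\mathrm F}^2-m\eta .$$

By the second bound of Lemma 2.4, the $m$ largest entries of $\mathcal X\Delta'$ have total square at most $m\eta^2$. Every other entry is then at most $\eta$. With $w_i=(|\delta_i|-\eta)_+$, this gives

$$\sum_iw_i^2\le2m\eta^2+Cn\|\Delta''\|_{\mathrm F}^2. \tag{3.4}$$

For $i\notin J$ we have $|\delta_i|^3\le2\eta|\delta_i|^2+4\tau w_i^2$. Since $\Lambda^\nu\tau\to0$, the remainders (3.2) outside $J$ sum to at most $m\eta+\frac\gamma2n\|\Delta''\|_{\mathrm F}^2$. Hence

$$L(\Delta)\ge\sum_j\Phi_{n,j}(\omega_j+\hat u_j)+\tfrac\gamma2n\|\Delta''\|_{\mathrm F}^2-m\eta .$$

Apply this to $\Delta=\widehat W-\Theta$ and compare with (3.3). We obtain the first bound in (3.1), together with $n\|\Delta''\|^2_{\mathrm F}\le m\eta$. The second bound follows from (3.4). $\square$

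**Corollary 3.2** (Global minimizers).

*(a) In case (b) of Proposition 2.2, fix $R_0>\sqrt p$. Suppose that on $\{\|W\|_{\mathrm F}\le R_0\}$ the clean population risk vanishes only at the points $\Theta O$, where $O$ ranges over a finite group of orthogonal symmetries of $\sigma$. For large $\alpha$, w.h.p. every minimizer of $R_n$ on this ball has the form $\widehat WO$.*

*(b) If $p=1$, $\sigma(h)=h^2$ and $\alpha>2$, then w.h.p. every minimizer of $R_n$ on $\mathbb R^d$ has the form $\pm\widehat W$.*

*Proof.* Since $R_n(\Theta)\le C\varepsilon$, it suffices to bound the clean risk below by a constant outside the $r$-neighborhoods of the copies of $\Theta$.

(a) The radius $r$ does not depend on large $\alpha$. The population risk is a continuous function of $(W^\top W,W^\top\Theta)$, so by compactness it is bounded below on this set. The same holds for a bounded Lipschitz minorant of the loss. Hoeffding's inequality on a net of size $C^{pd}$ transfers the bound to the sample when $\alpha$ is large.

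(b) The least singular value of the design confines minimizers to a bounded set. For $w$ at distance at least $r$ from $\pm\Theta$, put $D_i=|x_i\cdot(w-\Theta)|\,|x_i\cdot(w+\Theta)|$. Then $\mathbb Ee^{-D_i/t}\le C\sqrt t$, so $\mathbb P(\sum_iD_i\le C_1tn)\le(C'\sqrt t)^n$. The sum is $Cn$-Lipschitz in $w$, and a $t$-net has $(C/t)^d$ points. For $\alpha>2$ and small $t$, we conclude that w.h.p. $\inf_w\sum_iD_i\ge tn$. Hence $\sum_iD_i^2\ge t^2n$. $\square$

## 4 Training Hessian and Spectrum in the Gap

Write $n_-(\cdot)$ for the number of negative eigenvalues. Put $\widehat A_j=A(\hat h_j,z_j)$ and

$$N_n^\circ(\lambda)=\sum_{j\le m}n_-\big(S_n(\lambda)^{-1}+\widehat A_j\big).$$

**Proposition 4.1** (Spectral reduction). *W.h.p., for $0\le\lambda\le\gamma$ and $\eta\le\tau\le\gamma/2$,*

$$N_n^\circ(\lambda-\tau)-m\eta/\tau^2\le N_n(\lambda)\le N_n^\circ(\lambda+\tau)+m\eta/\tau^2 .$$

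*Proof.* The weight of clean sample $i$ differs from $b_ib_i^\top$ by at most $C(1+|y_i|+|\delta_i|)^\nu|\delta_i|$. This is $o(\tau)$ if $|y_i|\le\Lambda$ and $|\delta_i|\le\tau\Lambda^{-\nu-1}$. By (3.1), at most $m\eta/\tau^2$ indices violate these conditions. With $\mathcal A=\bigoplus_j\widehat A_j$, we get

$$\nabla^2R_n(\widehat W)=\widetilde H+E_1+E_2,\qquad\widetilde H=H_\emptyset+n^{-1}\mathcal Z^*\mathcal A\mathcal Z, \tag{4.1}$$

where $\|E_1\|\le\tau/2$ and $\operatorname{rank}E_2\le m\eta/\tau^2$.

For $|t|\le3\gamma/2$, put $V=n^{-1/2}\mathcal ZG_\emptyset(t)^{1/2}$, so that $VV^*=\Sigma:=\Sigma_\emptyset(t)$. Sylvester's law of inertia gives

$$n_-(\widetilde H-t)=n_-(I+V^*\mathcal AV)=n_-(I+\Sigma^{1/2}\mathcal A\Sigma^{1/2})=n_-(\Sigma^{-1}+\mathcal A).$$

Take $t=\lambda\pm\tau/2$. By Lemmas 2.3 and 2.4, $\Sigma^{-1}$ lies between $I_m\otimes S_n(t+\tau/2)^{-1}$ and $I_m\otimes S_n(t-\tau/2)^{-1}$. The claim follows. $\square$

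The distance to a closed set is differentiable almost everywhere. Consequently $\Phi(\cdot\,;\omega,z)$ has a unique minimizer $h^*$ for almost every $(\omega,z)$. The first-order condition reads $(\omega,z)=\Psi(h^*,z)$, where

$$\Psi(h,z)=\big(h+(\sigma(h)-z)S\nabla\sigma(h),\ z\big),\qquad\det D\Psi=\det(I_p+SA).$$

**Theorem 4.2** (Limit law in the gap). *For every $\lambda\in[0,\gamma]$, in probability,*

$$\frac{N_n(\lambda)}m\longrightarrow F(\lambda):=\mathbb E\,n_-\big(S(\lambda)^{-1}+A(h^*,z)\big),\qquad(\omega,z)\sim f .$$

*Proof.* Let $h_j^*$ be the minimizer for $(\omega_j,z_j)$. We have $\Phi_n-\Phi=o(1)|h-\omega|^2$, and both $\sum_j|\hat h_j-\omega_j|^2$ and $\sum_j|h^*_j-\omega_j|^2$ are $O(m)$. So by (3.1), the total excess of $\Phi$ at the $\hat h_j$ is $o(m)$. For every $\theta>0$, almost surely $\inf_{|h-h^*|\ge\theta}\Phi(h)>\Phi(h^*)$. By the law of large numbers, $|\hat h_j-h_j^*|<\theta$ for all but $o(m)$ indices.

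The smooth map $\Psi$ sends null sets to null sets, so $(h^*,z)$ has a density. For fixed $h$, the function $\det(S(\lambda)^{-1}+A(h,z))$ is a polynomial in $z$, and it is positive at $z=\sigma(h)$. It is therefore almost surely nonzero at $(h^*,z)$, and $n_-$ is locally constant there. Apply Proposition 4.1 with $\tau=\eta^{1/3}$. $\square$

Call $\sigma$ coercive if $\sigma$ or $-\sigma$ tends to $+\infty$ at infinity.

**Theorem 4.3** (Nonlinearity closes the gap). *Suppose that $f>0$ everywhere. Let $\sigma$ be non-affine, and either Lipschitz, coercive, or a polynomial in one variable. Then $F(\lambda)>0$ for every $\lambda\in(0,\gamma]$. In particular, the least eigenvalue of $\nabla^2R_n(\widehat W)$ tends to zero in probability.*

*Proof.* After a linear change of $h$, assume $S=I_p$. We claim that some point $P=(\omega,z)$ has a minimizer at which $\nabla_h^2\Phi$ is singular.

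Suppose not. Then every $P$ has finitely many minimizers. The set $\mathcal M$ of points with more than one minimizer is closed, since two minimizers can merge only at a degenerate one. Changing the sign of $\sigma$ if necessary, assume that $\sigma$ is not concave, and that $\sigma\to+\infty$ in the coercive case. By Motzkin's theorem [17], a closed subset of Euclidean space with unique nearest points is convex. The hypograph of $\sigma$ is not convex. Hence the closed set $\mathcal M_+=\mathcal M\cap\{z>\sigma(\omega)\}$ is nonempty.

Let $\varrho$ denote the distance to the graph. Take $P\in\mathcal M_+$ with two nearest points $Q_1,Q_2$, and put $v_i=(P-Q_i)/\varrho(P)$. These are upward unit normals. For small $s>0$, the only nearest point of $P-sv_i$ is $Q_i$.

Consider the segment from $P-sv_1$ to $P-sv_2$. If it avoided $\mathcal M$, the nearest point would move continuously from $Q_1$ to $Q_2$. It would also stay close to the finite set of nearest points of $P$, which is impossible for small $s$. So there is $v\in[v_1,v_2]$ with $P'=P-sv\in\mathcal M_+$. This point is strictly lower than $P$. Averaging its distances to $Q_1$ and $Q_2$ with the weights that define $v$ gives

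$$\varrho(P')\le\varrho(P)-s|v|^2+O(s^2).$$

In the coercive case the height attains its minimum on $\mathcal M_+$, a contradiction. For a Lipschitz link or a univariate polynomial of odd degree, the upward normals lie in a compact subset of an open hemisphere. Then $|v|^2\ge2c$ for a fixed $c>0$. The function $\varrho(P)+c|P|$ attains its minimum on $\mathcal M_+$, which is again a contradiction. Polynomials of even degree are coercive, so the claim is proved.

Let $h_0$ be a degenerate minimizer for $(\omega_0,z_0)$. Since $S(\lambda)^{-1}\prec S^{-1}$, the matrix $S(\lambda)^{-1}+A(h_0,z_0)$ has a negative eigenvalue. Move $(\omega_0,z_0)$ slightly toward $(h_0,\sigma(h_0))$, so that $h_0$ becomes the unique minimizer. The negative eigenvalue persists on a neighborhood of the new point, and so $F(\lambda)>0$. Finally, $\nabla^2R_n(\widehat W)\succeq0$ because $\widehat W$ is an interior minimizer. $\square$

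**Remark 4.4** (Overlaps do not determine the edge). *The overlaps $\widehat W^\top\widehat W$ and $\widehat W^\top\Theta$ converge to $I_p$, as they do without corruption. Theorem 4.3 shows that their limits do not determine the limit of the least training eigenvalue.*

## 5 Focal Points and the Five-Halves Law

Since $S(\lambda)^{-1}=S^{-1}-\lambda B+O(\lambda^2)$, the relevant stiffness is the generalized eigenvalue

$$\mu(h,z)=\min_{e^\top Be=1}e^\top\big(S^{-1}+A(h,z)\big)e .$$

Where it is simple, choose the minimizing vector $e(h,z)$ smoothly and set

$$T=e\cdot\nabla_h\mu=\nabla_h^3\Phi[e,e,e],\qquad q=e\cdot\nabla_hT,\qquad D=\det(I_p+SA)/\mu .$$

The quotient $D$ extends smoothly across $\mu=0$. The set of focal contacts is

$$\mathcal C=\{(h,z):\ \Psi(h,z)\in\operatorname{supp}f,\ \ h\text{ minimizes }\Phi(\cdot\,;\Psi(h,z)),\ \ \mu(h,z)=0\}.$$

Minimality forces $T=0$ at its simple points. A contact is *ordinary* if $\mu$ is simple, $q>0$, and $h$ is the only minimizer. A *$\vartheta$-minimizer* is a point where $\Phi\le\min\Phi+\vartheta$. We write $\mathcal H^{p-1}$ for Hausdorff measure, which is counting measure when $p=1$.

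**Assumption 5.1** (Regular focal contacts).

*(a) For some $c_0>0$, the points $(\omega,z)\in\operatorname{supp}f$ having a $c_0$-minimizer with $\mu\le c_0$ form a bounded set, uniformly over matrices in a neighborhood of $S$.*

*(b) On $\mathcal C$, the eigenvalue $\mu$ is simple, and the gradients $\nabla\mu$ and $\nabla T$ in $(h,z)$ are linearly independent.*

*(c) $\mathcal H^{p-1}$-almost every point of $\mathcal C$ is ordinary, and*

$$c_*:=\frac{4\sqrt3}5\int_{\mathcal C}\frac{D\sqrt q\ (f\circ\Psi)}{|\nabla\mu\wedge\nabla T|}\,d\mathcal H^{p-1}>0. \tag{5.1}$$

Condition (a) holds whenever $f$ has compact support. Condition (b) is automatic at an ordinary contact, where $e\cdot\nabla_h\mu=0$, $e\cdot\nabla_hT>0$ and $\partial_z\mu=-e^\top\nabla^2\sigma\,e\ne0$. Near $\mathcal C$, the ridge $\mathcal R=\{\mu=T=0\}$ is a manifold of dimension $p-1$.

The assumption holds in particular if $f$ is positive at the image of an ordinary contact and is supported close to it. Such contacts exist in every rank. For $\sigma(h)=h_1^2-\sum_{i\ge2}h_i^4$, the matrix $S$ is diagonal by symmetry, and $(0,1/(2S_{11}))$ is ordinary. Section 6 treats phase retrieval with general $f$.

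**Lemma 5.2** (Volume of soft minimizers). *Suppose Assumption 5.1 holds. Let $S_n\to S$ be deterministic, and let $\lambda\downarrow0$ and $\vartheta=o(\lambda^2)$. Define $\mu_n$ and $h_n^*$ using $S_n$ and the same $B$, and draw $(\omega,z)\sim f$.*

*(i) $\mathbb P(\mu_n(h_n^*,z)<\lambda)=(c_*+o(1))\lambda^{5/2}$.*

*(ii) Fix $\theta>0$. The probability that $\Phi_n$ has $\vartheta$-minimizers $h,h'$ with $\mu_n(h,z)\le2\lambda$ and $|\mu_n(h,z)-\mu_n(h',z)|>\theta\lambda$ is $o(\lambda^{5/2})$.*

*Proof.* Near $\mathcal C$, the functions built from $S_n$ converge with all derivatives to those built from $S$. The estimates below are therefore uniform, and we drop the index $n$.

Call $h$ *soft* for $P=(\omega,z)\in\operatorname{supp}f$ if it is a $\lambda^2$-minimizer with $\mu(h,z)\le2\lambda$. By (a) and compactness, $(h,z)$ is then within $o(1)$ of some $\rho\in\mathcal C$, and $P$ is within $o(1)$ of $\Psi(\rho)$.

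*Local form.* Near $\rho=(h_0,z_0)$, write $h=h_0+s\,e(\rho)+u$ with $u^\top Be(\rho)=0$. By simplicity, $\Phi$ is locally uniformly convex in $u$. Let $h(s)$ be its local minimizer at fixed $(s,P)$, and put $\varphi(s;P)=\Phi(h(s);P)$. Then

$$\Phi(h;P)-\varphi(s;P)\asymp|h-h(s)|^2 .$$

The derivative $\varphi''$ is a Schur complement of $\nabla_h^2\Phi$. It therefore equals $\kappa^2\mu$, where $\kappa$ is smooth and equals one at $\rho$. Also $\nabla_h^2\Phi\,\partial_sh=\varphi''Be(\rho)$, so $\partial_sh-\kappa e$ is $\mu$ times a smooth vector. Differentiating along $h(s)$ gives

$$\varphi''=\kappa^2\mu,\qquad\varphi'''=\kappa^3T+O(|\mu|),\qquad\varphi''''=\kappa^4q+O(|\mu|+|T|). \tag{5.2}$$

Finitely many such charts cover $\mathcal C$.

If $h$ is soft, then $|h-h(s)|\le C\lambda$, and so $\varphi''(s)\le C\lambda$. The rescaled function

$$\Gamma(X)=\lambda^{-2}\big[\varphi(s+\sqrt\lambda X)-\varphi(s)\big]$$

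is at least $-1$. On $[-1,1]$ it differs from its cubic Taylor polynomial by a bounded amount. Its even and odd parts then give

$$|\varphi'(s)|\le C\lambda^{3/2},\qquad|\varphi''(s)|\le C\lambda,\qquad|\varphi'''(s)|\le C\lambda^{1/2}. \tag{5.3}$$

*Proof of (i).* By the area formula, the probability equals

$$\int\mathbf 1\{h\text{ minimizes }\Phi(\cdot\,;\Psi(h,z))\}\,\mathbf 1\{\mu<\lambda\}\,\mu D\,f(\Psi)\,dh\,dz .$$

Near $\mathcal C$, use the coordinates $\mu=\lambda a$, $T=\sqrt\lambda\,t$ and $\rho\in\mathcal R$. Then $dh\,dz$ is asymptotic to $\lambda^{3/2}\,da\,dt\,d\mathcal H^{p-1}/|\nabla\mu\wedge\nabla T|$. By (5.2) and (5.3), the integrand vanishes unless $0\le a<1$ and $|t|\le C$. For fixed $\rho\notin\mathcal C$, it vanishes for all large $n$.

Let $\rho$ be ordinary. For large $n$ all minimizers lie in a small chart centered at $\rho$, on which $\varphi''''$ is as close to $q$ as we wish. Moreover

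$$\Gamma(X)\longrightarrow\tfrac a2X^2+\tfrac t6X^3+\tfrac q{24}X^4 .$$

Thus $h$ is eventually the minimizer if $t^2<3qa$, and eventually is not if $t^2>3qa$. Since $\int_0^12a\sqrt{3qa}\,da=\frac{4\sqrt3}5\sqrt q$, dominated convergence proves (i).

*Proof of (ii).* By (5.2), the ordinary contacts are relatively open in $\mathcal C$. The others form a compact null set. Given $\zeta>0$, cover them by an open set $V$ with $\mathcal H^{p-1}(\mathcal R\cap\overline V)\le\zeta$.

The map $(s,P)\mapsto(\varphi',\varphi'',\varphi''')$ is a submersion near each contact. Indeed, $\nabla_\omega\varphi'=-S^{-1}\partial_sh\neq0$. The hypersurface $\{\varphi'=0\}$ is parametrized by $(h,z)$, and on it $(\varphi'',\varphi''')$ has rank two by (b) and (5.2).

So the pairs $(s,P)$ that satisfy (5.3) and lie within $o(1)$ of $V$ have volume at most $(C\zeta+o(1))\lambda^3$. For fixed $P$, the bounds (5.3) persist with a larger constant on an $s$-interval of length $\sqrt\lambda$. By Fubini's theorem, the points $P$ having a soft $h$ with $(h,z)\in V$ have probability at most $(C\zeta+o(1))\lambda^{5/2}$.

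For the remaining $P$, the event in (ii) is eventually empty. Otherwise, take a sequence of examples with $(h,z)\to\rho\in\mathcal C\setminus V$. This contact is ordinary, so $h'-h\to0$. By (5.3), along a subsequence $\Gamma$ converges to a quartic with positive leading coefficient and a global minimum at zero. Since $\varphi''''\ge q/2$ on the chart, the rescaled coordinate of $h'$ stays bounded. Its limit is also a global minimizer, because $\vartheta=o(\lambda^2)$.

A quartic with two global minimizers is symmetric about their midpoint. It therefore has the same second derivative at both. Both $h$ and $h'$ lie within $o(\lambda)$ of the curve $h(s)$, so (5.2) yields $\mu(h,z)-\mu(h',z)=o(\lambda)$. This is a contradiction. Letting $\zeta\to0$ completes the proof. $\square$

**Theorem 5.3** (Five-halves law). *Suppose Assumption 5.1 holds. Let $\lambda=\lambda_n\to0$ with $\lambda\ge c\,\varepsilon^{1/10}$ for some $c>0$. Put $\mu_j=\mu_n(h_n^*(\omega_j,z_j),z_j)$. Then*

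$$N_n(\lambda)=\#\{j:\mu_j<\lambda\}+o_{\mathbb P}(m\lambda^{5/2}). \tag{5.4}$$

*If also $m\lambda^{5/2}\to\infty$, then $N_n(\lambda)/(m\lambda^{5/2})\to c_*$ in probability.*

*Proof.* Passing to subsequences, we may condition on the clean sample and assume that the convergence in Lemma 2.3 is deterministic. Since $\eta=o(\lambda^{9/2})$, we can choose $\tau=o(\lambda)$ with $\eta/\tau^2=o(\lambda^{5/2})$. The error in Proposition 4.1 is then $o(m\lambda^{5/2})$. By (3.1), so is the number of $j$ for which $\hat h_j$ is not a $\tau^2$-minimizer.

Fix a small $\theta>0$. Discard these indices, those in the event of Lemma 5.2(ii), and those with $|\mu_j-\lambda|\le2\theta\lambda$. By Lemma 5.2, the last two groups have expected size at most $(C\theta+o(1))m\lambda^{5/2}$. Each discarded index changes the counts by at most $p$.

We have $S_n(\lambda\pm\tau)^{-1}=S_n^{-1}-\lambda(B+o(1))$. Near $\mathcal C$, the other generalized eigenvalues are bounded away from zero. Each remaining index therefore contributes exactly $\mathbf 1\{\mu_j<\lambda\}$ to $N_n^\circ(\lambda\pm\tau)$. Letting $\theta\to0$ proves (5.4). The $\mu_j$ are conditionally independent, so Lemma 5.2(i) gives the last assertion. $\square$

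**Corollary 5.4** (A fixed fraction of wrong labels). *Under Assumption 5.1, for every $\theta>0$ there is $\lambda_0>0$ with the following property. If $m/n\to\varepsilon_0>0$ and $\varepsilon_0^{1/10}\le\lambda\le\lambda_0$, then*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\Big|\frac{N_n(\lambda)}{c_*m\lambda^{5/2}}-1\Big|>\theta\Big)\le\theta .$$

*Proof.* Otherwise there are counterexamples with $\lambda\to0$. Choosing one sufficiently large $n$ from each gives a sequence that contradicts Theorem 5.3. $\square$

## 6 Extreme Eigenvalues and Localization

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\nabla^2R_n(\widehat W)$, with unit eigenvectors $U_i\in\mathbb R^{d\times p}$.

**Theorem 6.1** (Poisson limit and one-sample eigenvectors). *Suppose Assumption 5.1 holds and $m\le n^{1/5}$. The points $m^{2/5}\lambda_i$ converge in law to a Poisson process on $[0,\infty)$ with intensity $\frac52c_*t^{3/2}\,dt$. In particular,*

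$$\mathbb P(m^{2/5}\lambda_1\ge t)\longrightarrow\exp(-c_*t^{5/2}).$$

*For fixed $i$, let $j(i)$ index the $i$-th smallest $\mu_j$. There is $g_i\in\mathbb R^p$, with $|g_i|\asymp1$ w.h.p., such that*

$$\big\|U_i-n^{-1/2}H_\emptyset^{-1}(g_i\otimes\tilde x_{j(i)})\big\|_{\mathrm F}=o_{\mathbb P}(1).$$

*Consequently $|U_i^\top\tilde x_{j(i)}|^2\ge cn$ w.h.p., while the maximum of $|U_i^\top x|^2$ over all other training covariates is $o_{\mathbb P}(n)$.*

*Proof.* Here $\varepsilon\le m^{-4}$, so (5.4) applies at $\lambda=tm^{-2/5}$ for each $t>0$. Its error is an integer that tends to zero in probability. The $\mu_j$ are conditionally independent, and $m\,\mathbb P(\mu_j<tm^{-2/5})\to c_*t^{5/2}$. This proves the Poisson limit. It also shows that $\lambda_i=\mu_{j(i)}+o_{\mathbb P}(m^{-2/5})$, and that the adjacent eigenvalues are at distance of order $m^{-2/5}$ in probability.

Write $j=j(i)$ and $\lambda=\mu_n(\hat h_j,z_j)$, and let $e$ be the corresponding generalized eigenvector. By Lemma 5.2(ii), $\lambda=\lambda_i+o_{\mathbb P}(m^{-2/5})$. Put

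$$g=S_n(\lambda)^{-1}e,\qquad\psi=n^{-1/2}G_\emptyset(\lambda)(g\otimes\tilde x_j).$$

Then $g+\widehat A_jS_n(\lambda)g=o_{\mathbb P}(m^{-2/5})$. Let $\bar g\in\mathbb R^{m\times p}$ have $g$ in row $j$ and zeros elsewhere. With the notation of (4.1),

$$(\widetilde H-\lambda)\psi=n^{-1/2}\mathcal Z^*\big(\bar g+\mathcal A\,\Sigma_\emptyset(\lambda)\bar g\big).$$

By Lemma 2.4, its norm is at most $o_{\mathbb P}(m^{-2/5})+C\|\mathcal A\|\eta$.

Since $m\eta\to0$, (3.1) gives $|\hat h_k-\omega_k|\le C(1+|\sigma(\omega_k)-z_k|)$ for all $k$. The moments of $f$ then give $\|\mathcal A\|\le m$ w.h.p., while $\eta=o(m^{-9/5})$. With $\tau$ chosen as in Theorem 5.3, we have $E_2=0$ and $\|E_1\|=o(m^{-2/5})$ in (4.1).

Thus $\psi$ is an approximate eigenvector with residual $o_{\mathbb P}(m^{-2/5})$. Its norm is of order one, because $n^{-1/2}\mathcal Z\psi=\Sigma_\emptyset(\lambda)\bar g$. The eigenvalue spacing gives $U_i=\pm\psi/\|\psi\|_{\mathrm F}+o_{\mathbb P}(1)$. Replace $G_\emptyset(\lambda)$ by $G_\emptyset(0)$. The last assertions follow from Lemma 2.4. $\square$

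**Quadratic specialization.** For real phase retrieval, $p=1$ and $\sigma(h)=h^2$. The numbers $S$ and $B$ come from (2.1) with $b_1=2y_1$.

**Corollary 6.2** (Phase retrieval). *Let $\alpha>1$ and $f(0,1/(2S))>0$. Then Assumptions 2.1 and 5.1 hold, and*

$$c_*=\tfrac15\,S\,B^{5/2}f\big(0,\tfrac1{2S}\big).$$

*For $\alpha>2$, Theorems 4.2, 5.3 and 6.1 describe the global least-squares estimator.*

*Proof.* Use Proposition 2.2(a) and Corollary 3.2(b). With $k=6h^2-2z+1/S$,

$$\Phi(h+s)-\Phi(h)=\Phi'(h)s+\tfrac k2s^2+2hs^3+\tfrac12s^4 .$$

If this is at least $-1$ for all $s$ and $k\le B$, then $\Phi'(h)$, $k$ and $h$ are bounded. So are $z$ and $\omega$, which proves (a). Next, $\mu=k/B$, $T=12hB^{-3/2}$, $q=12B^{-2}$ and $D=SB$. The only contact is $(0,1/(2S))$. There $\Phi=\frac12h^4+\text{const}$, so it is ordinary. Substitute $|\nabla\mu\wedge\nabla T|=24B^{-5/2}$ in (5.1). $\square$

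Gurarie and Chalker [7] predicted a different exponent at metastable minima. The same reduction exhibits it.

**Proposition 6.3** (A local minimizer with exponent two). *Consider phase retrieval with $\alpha>1$, $m\le n^{1/7}$ and compactly supported $f$. Suppose*

$$c':=\frac{SB^2}4\int f\big(-4Sh^3,\ 3h^2+\tfrac1{2S}\big)\,dh>0 .$$

*Then w.h.p. $R_n$ has a local minimizer within $C\sqrt\varepsilon$ of $\Theta$ whose least Hessian eigenvalue $\lambda_1'$ satisfies $\mathbb P(m^{1/2}\lambda_1'\ge t)\to\exp(-c't^2)$.*

*Proof.* Let $h_j^\circ$ be the higher local minimizer of $\Phi_{n,j}$ if there are two, and the only one otherwise. Let $I_j$ be its closed basin of attraction, and put $k_j=\Phi_{n,j}''(h_j^\circ)$. By the expansion above, a local minimizer is non-global exactly when $k<4h^2$. The Jacobian is $d\omega\,dz=\frac12S_nk\,dh\,dk$, and global minimizers with $k<B\lambda$ have probability $O(\lambda^{5/2})$. Hence $\mathbb P(k_j<B\lambda)\sim c'\lambda^2$. In particular, w.h.p. $\min_jk_j\ge m^{-0.51}$.

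Minimize $R_n$ on the $r$-ball subject to $W^\top\tilde x_j\in I_j$ for all $j$. Here $\eta\le m^{-2.99}$, and $h_j^\circ$ is at distance at least $ck_j$ from the boundary of $I_j$. In the proof of Theorem 3.1, the test vector of Step 2 built from the $h_j^\circ$ is therefore feasible w.h.p. Steps 1 and 3 hold uniformly in $\Delta$. So (3.1) holds with $\Phi_{n,j}(h_j^\circ)$ in place of $\min\Phi_{n,j}$.

On $I_j$, the excess is at least $ck_j\min(|h-h_j^\circ|^2,k_j^2)$. Comparing with $m\eta\le m^{-1.99}$ gives $\max_j|\hat h_j-h_j^\circ|\le m^{-0.7}$. The constraints are thus inactive, and each stiffness is $k_j+o(m^{-1/2})$. Proposition 4.1 uses only the second bound in (3.1). Applying it with $\tau=m^{-0.6}$ completes the proof. $\square$

## 7 Scope and Open Problems

Theorems 3.1 and 4.2 need only Assumption 2.1, and they cover every diverging $m=o(n)$. Theorem 4.3 adds positivity of $f$ and a condition on the link, but no transversality. The exponent $5/2$ uses Assumption 5.1. We do not claim that the exponents $1/10$ and $1/5$ in the ranges of validity are sharp.

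Three questions remain. First, at a fixed corruption rate $\varepsilon_0$, Corollary 5.4 stops at $\lambda=\varepsilon_0^{1/10}$. It does not show that the gap is exactly zero. At smaller scales, samples with two nearly tied minimizers interact, and the decoupling estimate no longer resolves them. Second, we have not determined which local minimizer gradient flow selects. Proposition 6.3 shows that this choice can change the exponent. Third, the clean part of the model is noiseless and well specified, and Assumption 2.1 excludes continuous symmetries. The link $\|h\|^2$ with $p\ge2$ is therefore not covered.

## References

[1] J. H. Aiad, *General-Link Gaussian Multi-Index Models: Gradient and Weight Spectra, Hermite Dynamics, and Block-Wishart Hessians*, preprint, July 2026.

[2] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: general theorems and convex examples*, arXiv:2502.01953, 2025.

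[3] G. Ben Arous, R. Gheissari, J. Huang, and A. Jagannath, *Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions*, arXiv:2502.15655.

[4] D. Bocchi, G. Biroli, C. Cammarota, and F. Ricci-Tersenghi, *Discontinuous BBP transitions*, arXiv:2604.27992, 2026.

[5] E. Bouchbinder, E. Lerner, C. Rainone, P. Urbani, and F. Zamponi, *Low-frequency vibrational spectrum of mean-field disordered systems*, Physical Review B 103 (2021), 174202.

[6] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu, *On robust regression with high-dimensional predictors*, Proceedings of the National Academy of Sciences 110 (2013), 14557–14562.

[7] V. Gurarie and J. T. Chalker, *Bosonic excitations in random media*, Physical Review B 68 (2003), 134207.

[8] M. A. Il'in, V. G. Karpov, and D. A. Parshin, *Parameters of soft atomic potentials in glasses*, Soviet Physics JETP 65 (1987), 165.

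[9] J. Kwak, J. O. Lee, and J. Park, *Extremal eigenvalues of sample covariance matrices with general population*, Bernoulli 27 (2021).

[10] J. O. Lee and K. Schnelli, *Extremal eigenvalues and eigenvectors of deformed Wigner matrices*, Probability Theory and Related Fields 164 (2016), 165–241.

[11] E. Lerner, G. Düring, and E. Bouchbinder, *Statistics and properties of low-frequency vibrational modes in structural glasses*, Physical Review Letters 117 (2016), 035501.

[12] K. Liu, Z. Wang, and L. Wu, *The local landscape of phase retrieval under limited samples*, arXiv:2311.15221.

[13] A. Maillard, T. Bonnaire, and G. Biroli, *Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval*, arXiv:2602.17779, 2026.

[14] A. Montanari and B. Saeed, *Topological trivialization in non-convex empirical risk minimization*, arXiv:2602.14969, 2026.

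[15] A. Montanari and B. Saeed, *Variational formulas for the spectrum of block Wishart matrices*, arXiv:2606.27774, 2026.

[16] A. Montanari and Z. Wang, *Phase transitions for feature learning in neural networks*, arXiv:2602.01434, 2026.

[17] T. Motzkin, *Sur quelques propriétés caractéristiques des ensembles convexes*, Atti della Accademia Nazionale dei Lincei, Rendiconti 21 (1935), 562–567.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] M. Vilucchio, Y. Dandi, C. Gerbelot, and F. Krzakala, *Asymptotics of non-convex generalized linear models in high dimensions: a proof of the replica formula*, arXiv:2502.20003, 2025.
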